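# A SHORT PROOF OF BOOTSTRAP VALIDITY FOR THE INFORMATION BOTTLENECK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Bootstrapped Information Bottleneck (BIB) rests on a theorem with two assertions: its neural function classes are Donsker, and the bootstrap recovers the sampling laws of its sufficiency and compression estimators. We give an elementary proof of both. The first follows from *one net and an inequality of the form* $B\le B/2+C$. The second follows from *a coupling and the ordinary central limit theorem*. No empirical-process limit theorem, bootstrap limit theorem or delta method is invoked. The theorem as printed omits a positive-variance hypothesis, and we show that *it is false without one*. With that correction we prove all of its conclusions, and we relax compactness of the data to a second moment.

## 1 INTRODUCTION

The *consistency of the bootstrap* (Efron, 1979) was established for sample means by Bickel and Freedman (1981) and Singh (1981), and for empirical processes by Giné and Zinn (1990). Kojevnikov (2026) gives a recent general treatment of smooth statistics. The BIB paper (Anonymous, 2026) brings this theory to the information bottleneck (Tishby et al., 2000). Its main result, Theorem 3.4, concerns variational estimators of mutual information (MI) such as those of Alemi et al. (2017).

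That proof relies on three substantial results from van der Vaart and Wellner (1996): the uniform-entropy central limit theorem (CLT), the bootstrap CLT for Donsker classes, and the functional delta method for the bootstrap. It also leaves two steps open. The delta method centers an estimator at its population value, whereas the theorem centers it at its expectation. Moreover, weak convergence need not give uniform convergence of distribution functions when the limit is a point mass. We supply the first step, and show that the second needs an additional hypothesis.

Our ingredients have classical sources. The coupling adapts the Mallows-metric argument of Bickel and Freedman (1981) and the common-uniform construction of Shorack (1982). Bücher and Kojadinovic (2019) also treat bootstrap replicates as asymptotically independent copies. Our bound on finite maxima is Nemirovski's smoothness argument (see Dümbgen et al., 2010, Section 2), run with the log-sum-exp potential of exponential weighting (Cesa-Bianchi and Lugosi, 2006). The Donsker property of Lipschitz families is due to Jain and Marcus (1975). We prove it by absorbing the discretization error, as in the net bound for an operator norm (Vershynin, 2018, Lemma 4.4.1). Iterating our recursion instead would give classical chaining. Our contribution is to combine these devices into a short and complete proof.

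### 1.1 Summary of contributions

- For the bootstrap assertion, we couple the resample with a fresh sample from the population. This argument does not use the Donsker property.
- For the Donsker assertion, we bound the expected modulus of continuity in terms of itself. No symmetrization, tail inequality or entropy integral is needed.
- For zero variance, we give counterexamples to the printed statement and prove that it still holds in Wasserstein distance.

## 2 Information bottleneck estimators

Fix a trained encoder, and let $\mathbb P$ be the law of $Z=(X,Y,T)$: input, label and representation. Let $\mathcal S_N=(Z_1,\dots,Z_N)$ be an i.i.d. sample with empirical measure $\mathbb P_N$. Let $\mathbb P_N^*$ be the empirical measure of $N$ draws with replacement from $\mathcal S_N$, and put

$$\mathbb G_N=\sqrt N(\mathbb P_N-\mathbb P),\qquad \mathbb G_N^*=\sqrt N(\mathbb P_N^*-\mathbb P_N).$$

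Write $p,\hat p,\hat p^*$ for the label distributions under $\mathbb P,\mathbb P_N,\mathbb P_N^*$. A class $\mathcal F$ is *Donsker* if $\mathbb G_N$ converges in distribution in $\ell^\infty(\mathcal F)$ to a tight Gaussian process.

### 2.1 Estimating $I(Y;T)$

For a fixed decoder $q_\theta$, set

$$\ell_\theta(y,t)=\log\frac{q_\theta(y\mid t)}{p(y)},\qquad \hat I_\theta=\mathbb P_N\log\frac{q_\theta}{\hat p},\qquad \hat I_\theta^*=\mathbb P_N^*\log\frac{q_\theta}{\hat p}.$$

We have restored a logarithm that appears in Section 2.1.1 of the BIB paper but is dropped in its theorem. Our results also hold for the variant of $\hat I_\theta^*$ with $\hat p^*$ in the denominator.

### 2.2 Estimating $I(X;T)$

For a fixed network $f_\psi(x,t)$ and a function $\tau$, set

$$m=\mathbb Pf_\psi,\qquad \hat I_\psi=\tau(\mathbb P_Nf_\psi),\qquad \hat I_\psi^*=\tau(\mathbb P_N^*f_\psi).$$

**Assumption 2.1.**

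1. $(X,T)$ is a Euclidean random vector with finite second moment, and $Y\in\{1,\dots,M\}$ with every $p(y)>0$.
2. The decoder has a softmax output. Its logits and $f_\psi$ are feed-forward networks with Lipschitz activations, whose parameters range over compact Euclidean sets $\Theta$ and $\Psi$.
3. For the fixed $\psi$, the function $\tau$ is Borel on an interval containing the values of $f_\psi$, is differentiable at $m$, and satisfies $|\tau(u)|\le C(1+u^2)$ on that interval.

The BIB paper works with compact input and representation spaces and a Hadamard differentiable $\tau$. This is a special case. On the line, Hadamard differentiability is ordinary differentiability, and a differentiable $\tau$ is bounded on the compact interval spanned by the values of $f_\psi$. Assumption 2.1 also admits Gaussian encoders, whose representations are unbounded.

## 3 Bootstrap validity and uncertainty quantification

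Besides the basic rules of convergence in distribution, we use only the following textbook facts (Kallenberg, 2002).

- The CLT holds for i.i.d. square-integrable vectors, and weak convergence to a continuous distribution function is uniform.
- Empirical distribution functions converge uniformly (Glivenko–Cantelli).
- Every Borel law on $\mathbb R^d$ is a Borel image of the uniform law on $(0,1)$, and $C[0,1]$ is dense in $L^2[0,1]$.
- For a compact metric space $A$, closed bounded equicontinuous subsets of $C(A)$ are compact (Arzelà–Ascoli). A tight sequence in $C(A)$ with convergent finite-dimensional laws converges in distribution (Prokhorov).

### 3.1 Bootstrap consistency by coupling

**Lemma 3.1 (Coupling).** *For each $N$, the sample and its resample can be constructed together with a copy $\mathbb G_N'$ of $\mathbb G_N$, independent of $\mathcal S_N$, so that*

$$\mathbb E(\mathbb G_N^*g-\mathbb G_N'g)^2\to0\qquad\text{for every }g\in L^2(\mathbb P).$$

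*Proof outline.* Generate the data from uniform variables. A fresh uniform $V$ then supplies both a new observation and the rank $\lceil NV\rceil$ of an old one, and the two are close. See Appendix A.1.

### 3.2 The Donsker property from one net

**Lemma 3.2 (Lipschitz families).** *Let $A\subset\mathbb R^w$ be compact. Suppose that $g_a\in L^2(\mathbb P)$ and $|g_a-g_b|\le L\,|a-b|$ for all $a,b\in A$, where $L\in L^2(\mathbb P)$. Then $\{g_a:a\in A\}$ is Donsker.*

*Proof outline.* Rounding to a net shows that the expected modulus of continuity obeys $\omega(\delta)\le2\omega(\delta/16)+C\sqrt\delta$. The finite number $B=\sup_\delta\omega(\delta)/\sqrt\delta$ therefore obeys $B\le B/2+C$. See Appendix A.2.

### 3.3 Neural estimators for MI

Let $(\hat I,\hat I^*,g)$ denote either $(\hat I_\psi,\hat I_\psi^*,\tau'(m)f_\psi)$ or $(\hat I_\theta,\hat I_\theta^*,\ell_\theta)$. Define

$$\sigma^2=\operatorname{Var}g(Z),\qquad R_N=\sqrt N(\hat I-\mathbb E\hat I),\qquad R_N^*=\sqrt N(\hat I^*-\hat I).$$

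Put $H_N(t)=\Pr(R_N\le t)$ and $H_N^*(t)=\Pr(R_N^*\le t\mid\mathcal S_N)$, and let $\xi_\alpha^*$ be the $\alpha$-quantile of $H_N^*$.

**Theorem 3.3 (Bootstrap validity).** *Under Assumption 2.1 the following hold.*

*(a) The classes $\{f_\psi:\psi\in\Psi\}$ and $\{\ell_\theta:\theta\in\Theta\}$ are Donsker.*

*(b) With the supremum taken over all 1-Lipschitz functions $\varphi$,*

$$\mathbb E\sup_\varphi\big|\mathbb E[\varphi(R_N^*)\mid\mathcal S_N]-\mathbb E\varphi(R_N)\big|\to0.$$

*This also holds jointly for the two estimators.*

*(c) If $\sigma>0$, then*

$$\sup_{t\in\mathbb R}|H_N^*(t)-H_N(t)|\xrightarrow{\Pr}0, \tag{1}$$

*and, for $0<\gamma<1$,*

$$\Pr\Big(\hat I-\xi^*_{1-\gamma/2}/\sqrt N\ \le\ \mathbb E\hat I\ \le\ \hat I-\xi^*_{\gamma/2}/\sqrt N\Big)\to1-\gamma. \tag{2}$$

*Proof outline.* Networks are Lipschitz in their parameters, so Lemma 3.2 gives (a). Each estimator is a constant plus a sample mean of $g$, up to an error that is $o(N^{-1/2})$ in $L^1$. This one estimate handles both the nonlinearity and the bias. Lemma 3.1 and the CLT then give (b) and (c). See Appendix A.3.

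Parts (a) and (c) contain the conclusions of Theorem 3.4 of the BIB paper. The distance in (1) is bounded, so it also tends to zero in mean. By Jensen's inequality, (1) therefore persists if one conditions only on the pairs $(X_n,Y_n)$.

The BIB paper asserts (1) without assuming $\sigma>0$. The next result shows that this hypothesis cannot be dropped.

**Proposition 3.4 (Zero variance).** *Suppose that $\sigma=0$.*

*(a) If $f_\psi(X,T)$ is almost surely constant (for compression), or $M=1$ (for sufficiency), then (1) holds and the interval in (2) covers with probability one.*

*(b) For sufficiency with $M\ge2$, statement (1) always fails.*

*(c) For compression with $\operatorname{Var}f_\psi>0$, so that $\tau'(m)=0$, statement (1) can fail. It fails for $\tau(u)=-(u-m)^2$.*

Appendix A.4 gives the proof. Case (b) occurs for balanced labels and a decoder with uniform output, which the hypotheses of the BIB paper allow. Bootstrap failure at a vanishing first derivative is a known phenomenon (Babu, 1984; Shao, 1994).

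## 4 Comparison with earlier proofs

The shortest earlier route known to us is already lighter than that of the BIB paper. It obtains (a) from Jain and Marcus (1975) or van der Vaart (1998, Example 19.7). It obtains (c) from the bootstrap CLT for means and the finite-dimensional delta method (van der Vaart, 1998, Theorems 23.4 and 23.5), supplemented by a bias estimate. Table 1 compares the work involved once the proofs of those results are counted.

Table 1: What each step requires.

| Step | Earlier route | This paper |
|---|---|---|
| Finite maxima | Symmetrization or truncation, then an exponential inequality; for bounded classes, a high-moment inequality suffices | One second-order Taylor bound |
| Equicontinuity | A chain of nets summed over scales, directly or inside Kolmogorov's criterion | One net and $B\le B/2+C$ |
| Bootstrap of a mean | Lindeberg–Feller along almost every data sequence, or convergence theory for the Mallows metric | One variance bound under an explicit coupling |
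| Nonlinearity and bias | Delta method, its conditional version, and uniform integrability | One pointwise remainder bound per estimator |

## 5 Limitations

The results are asymptotic and treat the trained networks as fixed. Representations are resampled together with their inputs, as the expression $\mathbb P_N^*f_\psi$ prescribes. The pairwise nonlinear IB estimator discussed in the BIB paper is not of the form $\tau(\mathbb P_Nf_\psi)$ for a fixed $f_\psi$, so it lies outside both that paper's theorem and ours. We do not classify the functions $\tau$ with $\tau'(m)=0$ for which (1) happens to hold.

## 6 Conclusion

Bootstrap validity for these estimators reduces to the ordinary CLT through a coupling and an $L^1$ linearization. The Donsker property is a separate fact, which follows from a self-bounding inequality. The uniform approximation of distribution functions needs a positive-variance hypothesis, while the Wasserstein approximation does not.

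## A PROOFS

### A.1 Proof of Lemma 3.1

*Proof.* Choose a Borel map $h$ sending the uniform law to $\mathbb P$. Take independent uniforms $U_1,\dots,U_N,V_1,\dots,V_N$, and let $U_{(1)}<\dots<U_{(N)}$ be the order statistics of $U=(U_n)_n$. Set

$$Z_n=h(U_n),\qquad Z_n'=h(V_n),\qquad U_n^*=U_{(\lceil NV_n\rceil)},\qquad Z_n^*=h(U_n^*).$$

Given $U$, the $Z_n^*$ are i.i.d. from $\mathbb P_N$. The $Z_n'$ are independent of $U$, and we let $\mathbb G_N'$ be their empirical process.

The variable $U_1^*$ is a uniformly chosen entry of $U$, so it is uniform on $(0,1)$. The empirical distribution function $F_N$ of $U$ satisfies $F_N(U_1^*)=\lceil NV_1\rceil/N$. Hence

$$|U_1^*-V_1|\le\sup_{0\le u\le1}|F_N(u)-u|+1/N\xrightarrow{\Pr}0.$$

Put $k=g\circ h$. Given $U$, the difference $\mathbb G_N^*g-\mathbb G_N'g$ is $N^{-1/2}$ times the centered sum of the i.i.d. variables $k(U_n^*)-k(V_n)$. Thus, for any $k_0\in C[0,1]$,

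$$\|\mathbb G_N^*g-\mathbb G_N'g\|_2\le\|k(U_1^*)-k(V_1)\|_2\le2\|k-k_0\|_{L^2[0,1]}+\|k_0(U_1^*)-k_0(V_1)\|_2 .$$

The last term tends to zero because $k_0$ is bounded and uniformly continuous. The term before it can be made arbitrarily small by the choice of $k_0$. □

### A.2 Proof of Lemma 3.2

*Proof.* **Finite maxima.** If $|u_1|,\dots,|u_J|\le u\in L^2(\mathbb P)$, then

$$\mathbb E\max_j\mathbb G_Nu_j\le\log J+2\,\mathbb Pu^2. \tag{3}$$

To see this, let $\Lambda(x)=\log\sum_je^{x_j}\ge\max_jx_j$. Its second derivative in direction $v$ is the variance of the coordinates of $v$ under the softmax weights, which is at most $\|v\|_\infty^2$. So

$$\Lambda(x+v)\le\Lambda(x)+\nabla\Lambda(x)\cdot v+\tfrac12\|v\|_\infty^2.$$

Start from $\Lambda(0)=\log J$ and add the independent centered vectors $N^{-1/2}(u_j(Z_n)-\mathbb Pu_j)_j$ one at a time. The gradient terms have mean zero. The quadratic terms have total mean at most $\frac12\mathbb P(u+\mathbb Pu)^2\le2\,\mathbb Pu^2$. This proves (3).

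**One net.** For $0<\delta\le1$, define

$$\omega_N(\delta)=\mathbb E\sup_{|a-b|\le\delta}\mathbb G_N(g_a-g_b),\qquad B_N=\sup_{0<\delta\le1}\frac{\omega_N(\delta)}{\sqrt\delta}.$$

By symmetry in $a$ and $b$, the first supremum is the modulus of continuity of the continuous path $a\mapsto\mathbb G_Ng_a$. The Lipschitz condition gives $\omega_N(\delta)\le2\sqrt N\,\delta\,\mathbb PL$, so $B_N<\infty$.

Choose a $(\delta/16)$-net $A_\delta\subset A$ with at most $(c/\delta)^w$ points, where $c\ge1$ depends only on $A$. If $|a-b|\le\delta$, the nearest net points $a',b'$ satisfy $|a'-b'|\le2\delta$. Write

$$g_a-g_b=(g_a-g_{a'})+(g_{b'}-g_b)+(g_{a'}-g_{b'}).$$

There are at most $(c/\delta)^{2w}$ such pairs $(a',b')$. Applying (3) to the functions $(g_{a'}-g_{b'})/\delta$, with $u=2L$, gives

$$\omega_N(\delta)\le2\omega_N(\delta/16)+\delta\big(2w\log(c/\delta)+8\,\mathbb PL^2\big)\le\big(B_N/2+C\big)\sqrt\delta,$$

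where $C$ is independent of $N$ and $\delta$. Hence $B_N\le B_N/2+C$, and so

$$\omega_N(\delta)\le2C\sqrt\delta. \tag{4}$$

**Convergence.** Consider the set of $x\in C(A)$ that are bounded by $r$ on the finite net $A_1$ and have modulus at most $r2^{-j}$ at scale $16^{-j}$ for every $j\ge0$. It is compact by Arzelà–Ascoli. By (4) and Markov's inequality, the path $a\mapsto\mathbb G_Ng_a$ lies outside it with probability at most

$$\frac1r\Big(\sum_{a\in A_1}\|g_a\|_2+2C\sum_{j\ge0}2^{-j}\Big).$$

The paths are therefore tight. By the multivariate CLT and Prokhorov's theorem, they converge in $C(A)$ to a Gaussian process. Choosing one parameter for each function in the class defines a linear contraction from $C(A)$ to $\ell^\infty(\{g_a\})$, which transfers the convergence. □

### A.3 Proof of Theorem 3.3

*Proof.* **The Donsker property.** A network with input $z_0$ has layers $z_j=s_j(W_jz_{j-1}+b_j)$, with Lipschitz $s_j$ and bounded parameters. Induction gives $|z_j|\le C(1+|z_0|)$. For a second parameter value, marked by tildes,

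$$|z_j-\tilde z_j|\le C\big(|z_{j-1}-\tilde z_{j-1}|+\|W_j-\tilde W_j\|\,|\tilde z_{j-1}|+|b_j-\tilde b_j|\big).$$

A second induction shows that the output is $C(1+|z_0|)$-Lipschitz in the parameters. Both bounds pass to $\ell_\theta$: for logits $z$ we have $\log q_\theta(y\mid t)=z_y-\Lambda(z)$, and $\Lambda$ is 1-Lipschitz. Lemma 3.2 with $L=C(1+|(x,t)|)$ proves (a).

**Linearization in $L^1$.** We claim that, for a constant $c$,

$$\hat I=c+\mathbb P_Ng+\rho_N,\qquad \hat I^*=c+\mathbb P_N^*g+\rho_N^*,\qquad \sqrt N\,\mathbb E\big(|\rho_N|+|\rho_N^*|\big)\to0. \tag{5}$$

Let $\mathbb Q$ stand for $\mathbb P_N$ or $\mathbb P_N^*$. Conditioning on $\mathcal S_N$ and adding variances gives

$$\mathbb E(\mathbb Qu-\mathbb Pu)^2\le2\operatorname{Var}(u)/N\qquad\text{for }u\in L^2(\mathbb P). \tag{6}$$

For compression, let $r(u)=\tau(u)-\tau(m)-\tau'(m)(u-m)$. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that

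$$|r(u)|\le\varepsilon|u-m|+C_\varepsilon(u-m)^2.$$

This follows from differentiability near $m$ and from the growth bound elsewhere. With $v=\operatorname{Var}f_\psi$, (6) yields

$$\sqrt N\,\mathbb E|r(\mathbb Qf_\psi)|\le\varepsilon\sqrt{2v}+2C_\varepsilon v/\sqrt N.$$

Letting $N\to\infty$ and then $\varepsilon\to0$ proves (5).

For sufficiency, the two identities in (5) hold with $c=0$ and

$$\rho_N=-\mathrm{KL}(\hat p\,\|\,p),\qquad \rho_N^*=-\mathrm{KL}(\hat p^*\|\,p)+\mathrm{KL}(\hat p^*\|\,\hat p). \tag{7}$$

The last term is absent for the variant with denominator $\hat p^*$. Since $\log x\le x-1$, we have $0\le\mathrm{KL}(\mu\|\nu)\le\sum_{y:\nu_y>0}(\mu_y-\nu_y)^2/\nu_y$ whenever $\mu\ll\nu$. By (6) applied to the label indicators, the first two divergences in (7) have mean at most $2(M-1)/N$. The third has conditional mean at most $\sum_{y:\hat p(y)>0}(1-\hat p(y))/N\le(M-1)/N$. This proves (5).

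**Comparison with a fresh sample.** By (5),

$$R_N=\mathbb G_Ng+\sqrt N(\rho_N-\mathbb E\rho_N),\qquad R_N^*=\mathbb G_N^*g+\sqrt N(\rho_N^*-\rho_N).$$

Use the construction of Lemma 3.1 and put $G=\mathbb G_N'g$. Then $G$ is independent of $\mathcal S_N$, has the law of $\mathbb G_Ng$, and

$$e_N:=\mathbb E|R_N-\mathbb G_Ng|+\mathbb E|R_N^*-G|\to0. \tag{8}$$

Since $\mathbb E[\varphi(G)\mid\mathcal S_N]=\mathbb E\varphi(\mathbb G_Ng)$, the expression in (b) is at most $e_N$. The coupling does not depend on $g$, so the same argument applies to the pair of estimators. This proves (b).

**Distribution functions and quantiles.** Let $\sigma>0$, and let $\Phi_\sigma$ be the $N(0,\sigma^2)$ distribution function, which is $(1/\sigma)$-Lipschitz. The CLT and (8) give

$$\eta_N:=\sup_t|\Pr(G\le t)-\Phi_\sigma(t)|\to0,\qquad \sup_t|H_N(t)-\Phi_\sigma(t)|\to0.$$

On the event $|R_N^*-G|\le\varepsilon$, we have $\mathbf 1\{G\le t-\varepsilon\}\le\mathbf 1\{R_N^*\le t\}\le\mathbf 1\{G\le t+\varepsilon\}$ for all $t$. Conditioning on $\mathcal S_N$ and using Markov's inequality,

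$$\mathbb E\sup_t|H_N^*(t)-\Phi_\sigma(t)|\le\eta_N+\varepsilon/\sigma+e_N/\varepsilon.$$

Letting $N\to\infty$ and then $\varepsilon\to0$ proves (1).

Because $\Phi_\sigma$ is continuous and strictly increasing, it also follows that $\xi_\alpha^*\to\Phi_\sigma^{-1}(\alpha)$ in probability. The event in (2) is $\{\xi^*_{\gamma/2}\le R_N\le\xi^*_{1-\gamma/2}\}$, whose probability tends to $1-\gamma$ by Slutsky's lemma. □

### A.4 Proof of Proposition 3.4

*Proof.* In case (a) the estimator is constant, so $R_N=R_N^*=0$ almost surely.

In case (b), let $u(Z)$ be the indicator vector of the label, $K=\mathrm{KL}(\cdot\,\|\,p)$, $Q(x)=\sum_yx_y^2/(2p(y))$ and $\kappa=M-1$. In case (c), let $u=f_\psi$, $K(s)=(s-m)^2$, $Q(x)=x^2$ and $\kappa=\operatorname{Var}f_\psi$.

In both cases $K\ge0$ and $N\,\mathbb EK(\mathbb P_Nu)\le\kappa$. Also $K(\mathbb Pu+x)=Q(x)+o(|x|^2)$ within the domain of $K$. For a constant $c$, almost surely,

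$$\hat I=c-K(\mathbb P_Nu),\qquad \hat I^*\ge c-K(\mathbb P_N^*u).$$

In case (b) this follows from (7), because $\ell_\theta$ is almost surely constant. Consequently $\sqrt NR_N\le\kappa$ almost surely, that is, $H_N(\kappa/\sqrt N)=1$.

By Lemma 3.1 and the CLT, $(\mathbb G_Nu,\mathbb G_N^*u)$ converges in distribution to a pair $(\zeta,\zeta')$ of independent centered Gaussian vectors with the same nonzero covariance. Therefore

$$\sqrt NR_N^*\ \ge\ N\big(K(\mathbb P_Nu)-K(\mathbb P_N^*u)\big)\ \xrightarrow{d}\ Q(\zeta)-Q(\zeta+\zeta').$$

The support of $\zeta$ is a nonzero linear subspace. For large $x$ in it, the point $(x,-x)$ lies in the open set $\{(x,x'):Q(x)-Q(x+x')>\kappa\}$. That set thus has probability $\pi_0>0$ under the law of $(\zeta,\zeta')$. The portmanteau theorem gives

$$\liminf_N\ \mathbb E\sup_t|H_N^*(t)-H_N(t)|\ \ge\ \liminf_N\ \Pr\big(\sqrt NR_N^*>\kappa\big)\ \ge\ \pi_0.$$

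Since the supremum is at most one, it cannot tend to zero in probability. □
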